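\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}
\allowdisplaybreaks

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bX}{\mathbf{X}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Efficient testing by betting on the mean of stationary bounded data,\\
at every confidence level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,\dots,X_n\in[0,1]$ have a common conditional mean $\mu$.
Martinez-Taboada and Ramdas recently gave a betting confidence interval for
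$\mu$ that is valid under this restriction alone and has the Gaussian width
when the data are iid. We remove independence from the efficiency claim. Our
interval keeps finite-sample martingale validity and attains the optimal
first-order width for every stationary ergodic process in the model, with no
mixing, Markov, or smoothness condition and no lower bound on the conditional
variance. At a fixed level, the variance in the Gaussian width is replaced by
the harmonic mean of the conditional variances, which is never larger and can
be arbitrarily smaller. Across levels, the optimal width is that of a
conditional relative-entropy contour. When the harmonic mean is positive, our
interval attains this bound almost surely and uniformly over the Gaussian,
moderate-deviation, and large-deviation regimes. We prove matching lower bounds
in all three regimes, and show that at a fixed level the efficient interval is
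asymptotically unique. The main tool is a width inequality that holds for every
data sequence.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Betting produces confidence intervals for a bounded mean that are valid at
every sample size and do not need independence. It is enough that
\begin{equation}\label{eq:model}
 X_t\in[0,1],\qquad \E(X_t\mid\mathcal F_{t-1})=\mu,\qquad t=1,2,\dots,
\end{equation}
for some filtration to which the data are adapted. Let $\Phi$ and $\phi$ be the
standard normal distribution function and density, and put $z_q=\Phi^{-1}(q)$.
\citet[Theorem~5.1]{mtr} showed that their Gaussian-efficient (GE) betting
interval has coverage at least $1-\delta$ under \eqref{eq:model}, is an
interval on every path, and, for iid data with variance $\sigma^2>0$ and fixed
$\delta$, has length $2\sigma z_{1-\delta/2}/\sqrt n+o(n^{-1/2})$ almost surely.

That theorem allows dependence for coverage but excludes it for width. This
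paper determines how short a valid interval can be on stationary dependent
data, and constructs an interval that is that short.

\paragraph{The benchmark under dependence.}
Let $(X_t)$ be stationary and ergodic, satisfy \eqref{eq:model} with
$\mu\in(0,1)$, and be extended to $t\in\mathbb Z$. Write $\kappa_t$ for the law
of $X_t$ given $X_{t-1},X_{t-2},\dots$, and $\sigma_t^2$ for the variance of
$\kappa_t$. Define the information rate and the information profile
\begin{equation}\label{eq:benchmark}
 J=\E\,\sigma_0^{-2}\in[4,\infty],\qquad
 d(m)=\E\inf_{Q:\,\E_QX=m}\operatorname{KL}(\kappa_0\|Q),\quad 0<m<1,
\end{equation}
where $Q$ ranges over laws on $[0,1]$. Let $W(\rho)$ be the length of
$\{m:d(m)\le\rho\}$, with $W(\infty)=1$. Our benchmark is
\begin{equation}\label{eq:Wn}
 W_n(\delta)=W\!\left(\frac{z_{1-\delta/2}^2}{2n}\right).
\end{equation}
If $J<\infty$ and $\log(1/\delta)=o(n)$, then
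$W_n(\delta)\sim2z_{1-\delta/2}/\sqrt{nJ}$ (Lemma~\ref{lem:profile}). With
$\sigma^2=\operatorname{Var}(X_0)$, Jensen's inequality gives
$J^{-1}\le\sigma^2$, strictly unless $\sigma_0^2$ is almost surely constant.
Thus the central limit interval around the sample mean is too long whenever the
conditional variance fluctuates.

\paragraph{Three desiderata.}
We keep two of the requirements of \citet{mtr}. One is \emph{martingale
validity}, meaning coverage at least $1-\delta$ under every law satisfying
\eqref{eq:model}. The other is \emph{interval geometry}, so that inversion
amounts to locating two endpoints. We strengthen their iid efficiency to
\emph{stationary efficiency}: for every process as above with $J<\infty$, and
every $\delta_0<1$,
\begin{equation}\label{eq:uniform}
 \limsup_{n\to\infty}\ \sup_{0<\delta\le\delta_0}
 \frac{\len\{\I_n(\delta)\}}{W_n(\delta)}\le1\qquad\text{almost surely}.
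\end{equation}

\paragraph{The proposed confidence interval.}
All tuning is expressed through one integer $R\ge2$:
\begin{equation}\label{eq:tuning}
 R=2+\left\lfloor\left\{\frac n{\log(3n/\delta)}\right\}^{1/20}\right\rfloor,
 \quad k=\left\lceil\frac nR\right\rceil,\quad
 \alpha=\left(1-\frac1R\right)^2\frac\delta2,\quad
 h=\sqrt{\frac{\log(4R/\delta)}{2n}}.
\end{equation}
Put $\widehat\mu_t=(1/2+\sum_{j\le t}X_j)/(t+1)$ and
$\widehat e_t=X_t-\widehat\mu_{t-1}$. Record the history as
$\bX_t=(X_t,\dots,X_1,0,0,\dots)$, a point of $[0,1]^{\mathbb N}$.

We first learn weights. Let $\Psi:[0,1]^{\mathbb N}\to\ell^2$ list all
monomials, each multiplied by the positive constant that makes
$\langle\Psi(x),\Psi(x')\rangle=\exp\{\sum_{j\ge1}2^{-j}(x_jx_j'-1)\}$.
Then $\|\Psi(x)\|\le1$. Starting from $\theta_1=0$, set
\begin{equation}\label{eq:weights}
 \widetilde w_t=\langle\theta_t,\Psi(\bX_{t-1})\rangle,\qquad
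 w_t=\max\{1,\widetilde w_t\},\qquad
 \theta_{t+1}=\operatorname{proj}_R\!\left\{\theta_t+
 \frac{1-\widetilde w_t\widehat e_t^{\,2}}{\sqrt n}\Psi(\bX_{t-1})\right\},
\end{equation}
where $\operatorname{proj}_R$ projects onto the centered ball of radius $R$.
Let $\widehat J=k^{-1}\sum_{t\le k}w_t$.

We next spend a variance budget, initially $r_0=1$. Round $t$ is \emph{active}
if $k<t\le n-k$ and $r_{t-1}\ge R^{-2}$. On active rounds put
\begin{equation}\label{eq:pace}
 \lambda_t=\max\left\{\widehat J^{-1/2},\
 \max_{0\le j<t}\left(r_j-1+\frac jn\right)\right\},\qquad
 c_t=\frac{\lambda_tw_t}{\sqrt n},\qquad b_t=\frac{c_t}{\sqrt{r_{t-1}}},
\end{equation}
and on other rounds put $c_t=b_t=0$. In either case
$r_t=r_{t-1}-c_t^2\widehat e_t^{\,2}$. Note that $1\le w_t\le R$ and
$0<\lambda_t\le1$. None of these quantities depends on a candidate mean.

For each $m\in[0,1]$, two bettors start with wealth $p_0^\pm(m)=\alpha$ and
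update it by
\begin{equation}\label{eq:update}
 p_t^\pm=p_{t-1}^\pm\pm s_t(p_{t-1}^\pm)(X_t-m),\qquad
 s_t(p)=\begin{cases}
 \min[\,b_t\phi\{\Phi^{-1}(p)\},\,p,\,1-p\,],&t\le n-k,\\
 \min[\,1/R,\,p,\,1-p\,],&t>n-k,
 \end{cases}
\end{equation}
with $\phi(\pm\infty)=0$. We call the last $k$ rounds the \emph{closing block}.

A portfolio handles exponentially small levels. Fix an enumeration
$\pi_1,\pi_2,\dots$ of the functions $\max\{0,\min(f,a)\}$, where $a\in(0,1)$ is
rational and $f$ is a polynomial with rational coefficients in finitely many
coordinates. Define
\begin{equation}\label{eq:portfolio}
 M^+(m)=\frac1n\sum_{j=1}^n\prod_{t=1}^n
 \left\{1-\pi_j(\bX_{t-1})+\pi_j(\bX_{t-1})\frac{X_t}m\right\},
\end{equation}
and define $M^-(m)$ with $(1-X_t)/(1-m)$ in place of $X_t/m$. At $m=0$ and
$m=1$, take one-sided limits. The \emph{weighted GE-betting} interval is
\begin{equation}\label{eq:interval}
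 \I_n(\delta)=\left\{m\in[0,1]:\ \max_{t\le n}p_t^\pm(m)<1-\frac1R,\quad
 M^\pm(m)<\frac{4R}\delta,\quad|m-\bar X_n|\le h\right\},
\end{equation}
where the conditions are imposed for both signs.

\paragraph{Our contributions.}
First, Theorem~\ref{thm:main} shows that \eqref{eq:interval} meets all three
desiderata. It also covers $J=\infty$, where the fixed-level width is
$o(n^{-1/2})$. For iid data $J=\sigma^{-2}$, so we recover the width of
\citet{mtr}, now uniformly in the level. For dependent data the improvement
over the central limit width can be an arbitrarily large factor.

Second, Theorem~\ref{thm:lower} shows that the benchmark cannot be improved at
any single process with $J<\infty$, even by an interval designed for that
process. At a fixed level, every valid interval that attains the benchmark must
have the endpoints of the oracle inverse-variance interval.

Third, Proposition~\ref{prop:pathwise} bounds the width on every data sequence.
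This is what allows almost-sure conclusions from the ergodic theorem, which
comes with no rate.

\paragraph{Outline.}
Section~\ref{sec:related} discusses earlier work and
Section~\ref{sec:background} collects the tools we use.
Section~\ref{sec:design} explains the construction and states its two key
properties. Section~\ref{sec:main} gives the efficiency theorem and its
converse, and Section~\ref{sec:conclusion} notes their limitations.
Appendix~\ref{app:proofs} contains the proofs.

\section{Related work}
\label{sec:related}

\paragraph{Testing by betting.}
Variance-adaptive betting intervals were developed by \citet{wsr} and sharpened
at a fixed horizon by \citet{star}. The closest work is \citet{mtr}. From it we
take the stake $\phi\{\Phi^{-1}(p)\}$, the analysis on the normal-quantile
scale, and the use of a concave stake with a shared scale to obtain an
interval. Its Proposition~6.3 adds a portfolio to reach iid large-deviation
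efficiency. \citet{rmt} extend Gaussian efficiency to unbounded observations.
They use a pilot, a variance budget spent on realized squares, a coarse
localizing interval, and a rejection threshold just below one, and all four
devices appear in our construction. Both papers prove validity under martingale
dependence and efficiency under iid sampling. The first also treats sampling
without replacement.

\paragraph{Finite-sample intervals for independent data.}
Gaussian-efficient intervals for bounded iid data go back to \citet{rw}; see
also \citet{am}. \citet{ming} prove that Gaffke's interval is efficient in the
Gaussian, moderate-deviation, and large-deviation regimes, the last relative to
the benchmark of \citet{deep}. \citet{loot} obtains the same three properties
by leave-one-out betting. These results assume iid data for efficiency and do
not give coverage under \eqref{eq:model}. To our knowledge, no earlier
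martingale-valid interval has been shown to attain \eqref{eq:Wn} for all
stationary ergodic processes, even at one fixed level.

\paragraph{Optimal weights and universal prediction.}
The constant $J^{-1}$ is the classical variance of optimally weighted
estimating equations \citep{godambe,hansen}; \citet{wefelmeyer} studies
efficiency in such models for Markov chains. Predictable weights that exhaust a
fixed variance appear in self-designing trials \citep{fisher} and adaptive
experiments \citep{hadad}. Competing with a dense family of finite-memory rules
is the standard route to universal prediction and gambling for ergodic
processes \citep{algoet,gl}, and \eqref{eq:portfolio} is a scheme of that kind.
The update \eqref{eq:weights} is the projected gradient method of
\citet{zinkevich}. Our fixed-level converse uses the flat-prior method of
\citet{blyth}, in the spirit of the admissibility theorem of \citet{joshi}.

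\section{Background}
\label{sec:background}

\subsection{Martingale tools}

We use three classical facts. By Ville's inequality, a nonnegative martingale
started at $a$ ever reaches $b$ with probability at most $a/b$. By the
Azuma--Hoeffding inequality, a sum of $n$ martingale differences, each confined
to a predictable interval of length $L$, exceeds $x$ in absolute value with
probability at most $2\exp\{-2x^2/(nL^2)\}$. Finally, if $(y_t)$ are stationary
ergodic martingale differences with $\E y_0^2<\infty$, then
$n^{-1/2}\sum_{t\le n}y_t$ converges in law to $\mathcal N(0,\E y_0^2)$
\citep{billingsley}.

\subsection{The information profile}

For a stationary process satisfying \eqref{eq:model}, the tower property and
martingale convergence give $\E(X_0\mid X_{-1},X_{-2},\dots)=\mu$. We fix one
Borel version of $\kappa_t$ as a function of the past, modified on a null set so
that its mean is $\mu$ for every past. For a law $P$ on $[0,1]$ and $0<m<1$, the
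duality of \citet{ht} states that
\begin{equation}\label{eq:dual}
 d(P,m):=\inf_{Q:\,\E_QX=m}\operatorname{KL}(P\|Q)
 =\max_{-1/(1-m)\le\nu\le1/m}\E_P\log\{1+\nu(X-m)\};
\end{equation}
a proof in this form is in the appendix of \citet{mtr}. Thus
$d(m)=\E\,d(\kappa_0,m)$. Moving the maximum outside this expectation shows that
$d(m)$ is at least the profile of the marginal law of $X_0$. At every level, the
benchmark \eqref{eq:Wn} is therefore at most the iid benchmark for the same
marginal.

\begin{lemma}[Shape of the benchmark]\label{lem:profile}
The function $d$ is finite and convex on $(0,1)$, vanishes only at $\mu$, and
diverges at $0$ and $1$. Hence $W$ is positive and continuous on $(0,\infty]$.
If $J<\infty$, then $W(\rho)\sim2\sqrt{2\rho/J}$ as $\rho\downarrow0$.
\end{lemma}

See Appendix~\ref{proof:profile} for the proof.

\section{Predictable weights as a design principle}
\label{sec:design}

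\subsection{Gaussian design with a variance budget}

This subsection is motivation and is not used in the proofs. Suppose that
$\sum_tc_t(X_t-m)$ were a Brownian motion run for total variance one. The
conditional probability $p$ of finishing above $z_{1-\delta/2}$ would then move
by $\phi\{\Phi^{-1}(p)\}c_t(X_t-m)/\sqrt{r_{t-1}}$, where $r_{t-1}$ is the unused
variance. This is the first stake in \eqref{eq:update}, and inverting it would
give length $2z_{1-\delta/2}/\sum_tc_t$.

Subject to $\sum_tc_t^2\sigma_t^2=1$, the Cauchy--Schwarz inequality bounds
$\sum_tc_t$ by $(\sum_t\sigma_t^{-2})^{1/2}\approx\sqrt{nJ}$, with equality near
$c_t=\sigma_t^{-2}/\sqrt{nJ}$. The weight $\sigma_t^{-2}$ maximizes
$2w-w^2\sigma_t^2$, and \eqref{eq:weights} climbs the observed version of this
objective. The second entry of the maximum in \eqref{eq:pace} speeds up the
spending if it falls behind schedule. Asymptotically it matters only when
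$J=\infty$.

\subsection{A width bound for every data sequence}

The iid proofs of \citet{mtr} and \citet{rmt} use polynomial almost-sure rates
for variance estimates. Ergodic averages can converge arbitrarily slowly
\citep{krengel}, so we cannot control how much budget is left at the horizon.
We also cannot count on a favorable late observation to finish a nearly
successful bet.

We therefore never try to decide whether one given candidate is rejected.
Instead we pair the upper bettor at $m_1$ with the lower bettor at $m_2>m_1$.
On the normal-quantile scale their first-order noise cancels exactly, and their
combined wealth reaches one once $(m_2-m_1)\sum_tc_t$ exceeds about
$2z_{1-\delta/2}$. In the closing block they then place equal and opposite
bets, and together earn the sure amount $(m_2-m_1)/R$ per round until one of
them rejects.

\begin{proposition}[Pathwise geometry and width]\label{prop:pathwise}
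For every $n$, $\delta$, and data sequence in $[0,1]^n$, the set
$\I_n(\delta)$ is an interval, possibly empty. Put
\[
 \zeta=z_{1-\alpha},\qquad
 \eta=300R^8\left(h+\frac1n\sum_{t=1}^n|\widehat\mu_{t-1}-\bar X_n|\right).
\]
If $\eta\le1$ and $\sum_tc_t>0$, then
\begin{equation}\label{eq:pathwise}
 \len\{\I_n(\delta)\}\le
 \max\left\{\frac{2\zeta+\eta(1+\zeta)}{\sum_{t=1}^nc_t},\ \frac{R^2}n\right\}.
\end{equation}
\end{proposition}

Appendix~\ref{proof:pathwise} proves this bound. The unspent budget does not
appear in it.

\subsection{Learning the weights}

The next result evaluates the quantities in \eqref{eq:pathwise}. Here and below,
limit statements and their proofs apply equally along subsequences of $n$.

\begin{proposition}[Universal optimality of the weights]\label{prop:learn}
Let $(X_t)$ be stationary and ergodic and satisfy \eqref{eq:model}. On one event
of probability one, for every sequence $\delta_n\in(0,1)$ with
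$\log(1/\delta_n)=o(n)$,
\[
 R\to\infty,\qquad\eta\to0,\qquad\widehat J\to J,\qquad
 D_n:=\frac1{\sqrt n}\sum_{t=1}^nc_t\to\sqrt J.
\]
This includes the case $J=\infty$.
\end{proposition}

See Appendix~\ref{proof:learn} for the proof. The weights can be computed in
$O(n^2)$ operations. Indeed, $\theta_t$ is a linear combination of earlier
features, and the sums $L_{s,t}=\sum_j2^{-j}(\bX_s)_j(\bX_t)_j$ that determine
their inner products satisfy $L_{s,t}=(X_sX_t+L_{s-1,t-1})/2$.

\section{Efficient testing by betting under stationarity}
\label{sec:main}

\subsection{Efficiency of weighted GE-betting}

\begin{theorem}[Validity and stationary efficiency]\label{thm:main}
\textup{(a)} For every $n\ge1$ and $\delta\in(0,1)$, the set $\I_n(\delta)$ is
an interval on every path, and $\Pb\{\mu\in\I_n(\delta)\}\ge1-\delta$ under
\eqref{eq:model}.

Suppose further that $(X_t)$ is stationary and ergodic with $\mu\in(0,1)$, and
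fix $\delta_0\in(0,1)$.

\textup{(b)} On one event of probability one, for every sequence
$\delta_n\in(0,\delta_0]$,
\begin{align}
 \limsup_n\frac{\sqrt n\,\len\{\I_n(\delta_n)\}}{2z_{1-\delta_n/2}}
 &\le J^{-1/2}&&\text{if }n^{-1}\log(1/\delta_n)\to0,\label{eq:local}\\
 \limsup_n\len\{\I_n(\delta_n)\}&\le W(\rho)
 &&\text{if }n^{-1}\log(1/\delta_n)\to\rho\in(0,\infty].\label{eq:large}
\end{align}
Here $J^{-1/2}=0$ if $J=\infty$.

\textup{(c)} If $J<\infty$, the uniform bound \eqref{eq:uniform} holds.
Moreover, $\len\{\I_n(\delta_n)\}/W_n(\delta_n)\to1$ in probability for every
deterministic sequence $\delta_n\in(0,\delta_0]$.
\end{theorem}

\textit{Proof sketch.}
Coverage follows from a union bound over the conditions in \eqref{eq:interval},
and does not depend on the quality of the weights. For \eqref{eq:local}, insert
Proposition~\ref{prop:learn} into \eqref{eq:pathwise}. For \eqref{eq:large}, the
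portfolio grows at exponential rate at least $d(m)$, so it excludes every
candidate outside the contour. Any sequence of levels has a subsequence in one
of these two cases, and the exceptional null set does not depend on the levels.
This gives \eqref{eq:uniform}. Convergence in probability then follows from the
converse below. The details are in Appendix~\ref{proof:main}.

\paragraph{An example.}
Let $(\varepsilon_t)$ be independent fair signs and fix $a\in(0,1/2]$. Set
$X_t=1/2+\varepsilon_t/2$ if $\varepsilon_{t-1}=1$, and
$X_t=1/2+a\varepsilon_t$ otherwise. Then $\sigma^2=(1/4+a^2)/2$ and
$J=(4+a^{-2})/2$. The central limit interval is asymptotically longer than ours
by the factor $\sigma\sqrt J=a+1/(4a)$. This equals $5.05$ at $a=1/20$ and is
unbounded as $a\downarrow0$.

\subsection{Can any valid interval be shorter?}

Let $\widetilde\mu_n=\sum_{t=1}^n\sigma_t^{-2}X_t/\sum_{t=1}^n\sigma_t^{-2}$ be
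the estimator of an oracle who knows every conditional variance.

\begin{theorem}[Lower bound and uniqueness]\label{thm:lower}
Let $C_n\subseteq[0,1]$ be intervals, possibly randomized, with coverage at
least $1-\delta_n$ under every law satisfying \eqref{eq:model}. Let the data be
stationary and ergodic, satisfy \eqref{eq:model}, and have $J<\infty$.

\textup{(a)} If $\delta_n\to0$, then
$\len(C_n)\ge\{1-o_{\Pb}(1)\}W_n(\delta_n)$.

\textup{(b)} If $\delta_n\to\delta\in(0,1)$ and
$\len(C_n)\le\{1+o_{\Pb}(1)\}W_n(\delta_n)$, then the endpoints of $C_n$ are
\[
 \widetilde\mu_n\pm\frac{z_{1-\delta/2}}{\sqrt{nJ}}+o_{\Pb}(n^{-1/2}).
\]
\end{theorem}

Appendix~\ref{proof:lower} gives the proof. Part (b) rules out any smaller
limiting width. Some restriction on length is needed there, since the interval
that is empty with probability $\delta$ and $[0,1]$ otherwise is valid. Applied
to $\I_n(\delta)$, part (b) identifies its endpoints and shows that its coverage
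tends to exactly $1-\delta$.

\subsection{Three complements}

\paragraph{An almost-sure limit.}
For $\log(1/\delta_n)=o(n)$, one may lengthen $\I_n(\delta_n)$ to
$2z_{1-\delta_n/2}/(n\widehat J)^{1/2}$ whenever it is shorter. Coverage is
preserved. Since $\widehat J\to J$ almost surely, \eqref{eq:local} becomes an
almost-sure limit equal to $J^{-1/2}$. For iid data and a fixed level, this is
exactly the width conclusion of \citet[Theorem~5.1]{mtr}.

\paragraph{Randomized calibration.}
As in \citet{rm}, one may also reject when $p_n^\pm(m)\ge(1-1/R)U_\pm$, for
uniform variables $U_\pm$ independent of the data. Let $\tau$ be the first time
the wealth reaches $1-1/R$, or $n$ if it never does. That bettor rejects $\mu$
exactly when $p_\tau^\pm(\mu)\ge(1-1/R)U_\pm$, which still has probability at
most $\alpha/(1-1/R)$. The result is a valid subinterval of $\I_n(\delta)$.

\paragraph{Dropping ergodicity.}
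For any stationary process in the model and any monomial $f$, the
Azuma--Hoeffding inequality gives
$n^{-1}\sum_{t\le n}f(\bX_{t-1})(X_t-\mu)\to0$ almost surely. Hence almost every
ergodic component satisfies \eqref{eq:model}. Theorem~\ref{thm:main}(b)
therefore holds for all stationary processes in the model with $\mu\in(0,1)$,
with the $J$ and $W$ of the realized component.

\section{Conclusion}
\label{sec:conclusion}

For stationary data, finite-sample martingale validity has no first-order cost
at any confidence level, and a single betting interval attains the optimal
width. Predictable changes in the conditional law make this width smaller than
the iid benchmark, and exploiting them needs no model of the dependence.

Coverage is nonasymptotic, but the efficiency statements are limits. We chose
\eqref{eq:tuning} to keep the proofs short, the condition $\eta\le1$ requires a
very large sample, and we make no claim about empirical performance. Practical
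tuning and rates under mixing assumptions remain to be studied.

\appendix
\section{Proofs}
\label{app:proofs}

The proof of Theorem~\ref{thm:main} uses the other four results, none of which
relies on it. We write $z_n=z_{1-\delta_n/2}$. By the Stone--Weierstrass
theorem, rational polynomials in finitely many coordinates are dense in $L^1$
and $L^2$ of any Borel probability measure on $[0,1]^{\mathbb N}$. Since
$z_{1-\delta/2}^2/2\sim\log(1/\delta)$ as $\delta\downarrow0$,
\begin{equation}\label{eq:levels}
 \frac{z_n^2}{2n}\to\rho\quad\Longleftrightarrow\quad
 \frac{\log(1/\delta_n)}n\to\rho,\qquad\rho\in[0,\infty].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{proof:main}

\begin{proof}
There are four steps.
\begin{itemize}
 \item \textit{Step 1} proves coverage under \eqref{eq:model}.
 \item \textit{Step 2} treats subexponential levels through the pathwise bound.
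 \item \textit{Step 3} treats exponential levels through the portfolio.
 \item \textit{Step 4} combines the two cases into the uniform statement.
\end{itemize}

\paragraph{Step 1: finite-sample validity.}
The stakes are predictable and at most $\min(p,1-p)$, so $p_t^\pm(\mu)$ are
martingales in $[0,1]$ started at $\alpha$. By Ville's inequality, each reaches
$1-1/R$ with probability at most $(1-1/R)\delta/2$.

Each $M^\pm(\mu)$ has expectation at most one. For $\mu\in(0,1)$ this holds
because every factor has conditional mean one. If $\mu=0$, all observations
vanish and $M^\pm(0)\le1$, and the case $\mu=1$ is symmetric. Each portfolio
thus excludes $\mu$ with probability at most $\delta/(4R)$.

Finally, $\Pb(|\bar X_n-\mu|>h)\le2e^{-2nh^2}=\delta/(2R)$. The five bounds sum
to $\delta$. Proposition~\ref{prop:pathwise} gives the interval property.

\paragraph{Step 2: subexponential levels.}
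Work on the event of Proposition~\ref{prop:learn}. We have
$\{1-\Phi(\zeta)\}/\{1-\Phi(z_n)\}=(1-1/R)^2\to1$. The normal hazard rate is at
least $\sqrt{2/\pi}$ on $[0,\infty)$, so $\zeta-z_n\to0$. Also
$z_n\ge z_{1-\delta_0/2}>0$, and $R^2/\sqrt n\to0$ because $R\le2+n^{1/20}$. For
large $n$, \eqref{eq:pathwise} therefore gives
\[
 \frac{\sqrt n\,\len\{\I_n(\delta_n)\}}{2z_n}
 \le\max\left\{\frac{1+o(1)}{D_n},\,o(1)\right\}.
\]
Since $D_n\to\sqrt J$, this proves \eqref{eq:local}.

\paragraph{Step 3: exponential levels.}
Fix $m\in(0,\mu)$. By Jensen's inequality, negative $\nu$ give negative values
in \eqref{eq:dual}. Writing $u=\nu m$, we get
\begin{equation}\label{eq:F}
 d(\kappa_t,m)=\max_{0\le u\le1}F_t(u),\qquad
 F_t(u)=\int\log\left(1-u+\frac{ux}m\right)\kappa_t(dx).
\end{equation}
The function $F_0$ is concave with $F_0(0)=0$. Hence
$\max_{u\le a}F_0(u)\ge a\,d(\kappa_0,m)$ for rational $a\in(0,1)$. On $[0,a]$
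it is Lipschitz with a constant depending only on $a$ and $m$. Its first
maximizer over a fine finite grid of $[0,a]$ is a measurable function of the
past, and can be approximated in $L^1$ by rational polynomials clipped to
$[0,a]$. Refining the grid and letting $a\uparrow1$ gives
\[
 \sup_j\E\log(1-\pi_j+\pi_jX_0/m)\ge d(m),
\]
where $\pi_j$ is evaluated at $(X_{-1},X_{-2},\dots)$.

Each of these log returns is bounded and depends on finitely many observations.
For $n\ge j$, the portfolio $M^+(m)$ is at least $1/n$ times its $j$th product.
The ergodic theorem thus gives, almost surely,
\[
 \liminf_nn^{-1}\log M^+(m)\ge d(m)\qquad\text{for all rational }m\in(0,\mu).
\]
The same holds for $M^-(m)$ at rational $m\in(\mu,1)$. This event does not
involve the levels.

If $n^{-1}\log(1/\delta_n)\to\rho<\infty$, then $n^{-1}\log(4R/\delta_n)\to\rho$.
Every rational $m$ with $d(m)>\rho$ is then eventually excluded. Since $M^+$ is
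nonincreasing and $M^-$ is nondecreasing, so are all candidates farther from
$\mu$ on the same side. With Lemma~\ref{lem:profile}, this proves
\eqref{eq:large}. The case $\rho=\infty$ holds because $W(\infty)=1$.

\paragraph{Step 4: uniformity in the level.}
Let $J<\infty$, and fix a path in the events of Steps 2 and 3. If
\eqref{eq:uniform} failed on this path, there would be levels
$\delta_n\le\delta_0$ and a subsequence along which the ratio stays above a
constant larger than one. Pass to a further subsequence with
$z_n^2/(2n)\to\rho\in[0,\infty]$, and recall \eqref{eq:levels}. If $\rho=0$, then
$W_n(\delta_n)\sim2z_n/\sqrt{nJ}$, contradicting \eqref{eq:local}. If $\rho>0$,
then $W_n(\delta_n)\to W(\rho)>0$, contradicting \eqref{eq:large}.

For deterministic levels, every subsequence has a further one along which
$\delta_n$ converges in $[0,\delta_0]$. Along it, \eqref{eq:uniform} and
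Theorem~\ref{thm:lower} show that the ratio tends to one in probability.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pathwise}}
\label{proof:pathwise}

\begin{proof}
The argument is deterministic.
\begin{itemize}
 \item \textit{Step 1} shows that the update preserves order.
 \item \textit{Step 2} expands one update on the normal-quantile scale.
 \item \textit{Step 3} treats a pair of bettors whose combined wealth reaches one.
 \item \textit{Step 4} treats a pair whose combined wealth stays below one.
\end{itemize}

\paragraph{Step 1: order preservation.}
Each $s_t$ is a minimum of concave functions, because $\phi\circ\Phi^{-1}$ has
the decreasing derivative $-\Phi^{-1}$. Also $0\le s_t(p)\le\min(p,1-p)$, so all
chords of $s_t$ have slope in $[-1,1]$. The map
\[
 T_{t,m}(p)=p+s_t(p)(X_t-m)
\]
therefore sends $[0,1]$ into itself, is nondecreasing in $p$, and is
nonincreasing in $m$. Since $s_t(p)=s_t(1-p)$, both $p_t^+(m)$ and $1-p_t^-(m)$
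evolve by this map. By induction, $p_t^+$ is nonincreasing and $p_t^-$ is
nondecreasing in $m$. The same orders hold for $M^+$ and $M^-$. Every condition
in \eqref{eq:interval} thus defines an interval, and so does their
intersection.

\paragraph{Step 2: one update.}
We claim that if $H\ge1+|q|$ and $H|a|\le1/4$, then
$\Phi(q)+a\phi(q)\in(0,1)$ and
\begin{equation}\label{eq:taylor}
 \left|\Phi^{-1}\{\Phi(q)+a\phi(q)\}-q-a-\tfrac12qa^2\right|\le3H^2|a|^3.
\end{equation}
Consider the increasing map
\[
 y\longmapsto\frac{\Phi(q+y)-\Phi(q)}{\phi(q)}=\int_0^ye^{-qs-s^2/2}\,ds.
\]
For $|y|\le1/(2H)$ we have $|qy+y^2/2|\le1/2$, so its derivative lies in
$[e^{-1/2},e^{1/2}]$. Its inverse $y(a)$ is therefore defined for
$|a|\le1/(4H)$ and satisfies $|y(a)|\le1/(2H)$. Differentiation gives
\[
 y'=e^{qy+y^2/2},\qquad y''=(q+y)(y')^2,\qquad y'''=\{1+2(q+y)^2\}(y')^3.
\]
Hence $y(0)=0$, $y'(0)=1$, $y''(0)=q$, and $|y'''|\le3e^{3/2}H^2<18H^2$.
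Taylor's theorem proves \eqref{eq:taylor}.

\paragraph{Step 3: the combined wealth reaches one.}
Let $m_1<m_2$ belong to $\I_n(\delta)$, and put
\[
 \Delta=m_2-m_1,\qquad A_t=p_t^+(m_1),\qquad B_t=1-p_t^-(m_2).
\]
Acceptance means that $A_t<1-1/R$ and $B_t>1/R$ for all $t$.

Suppose that $A_t\ge B_t$ at some time $t\le n-k$. By Step 1 this order
persists. Thus $1/R<B_t\le A_t<1-1/R$ for all $t\ge n-k$, and both stakes equal
$1/R$ throughout the closing block. The difference $A_t-B_t$ then grows by
exactly $\Delta/R$ in each of $k$ rounds. It cannot exceed one, so
$\Delta\le R/k\le R^2/n$.

\paragraph{Step 4: the combined wealth stays below one.}
Now suppose that $A_t<B_t$ for all $t\le n-k$. Let $T$ be the last active
round, so that $r_{t-1}\ge R^{-2}$ for $t\le T$. Put
\[
 \beta=\frac{R^2}{\sqrt n},\qquad H=3R(1+\zeta),\qquad
 \omega_t=h+|\widehat\mu_{t-1}-\bar X_n|,\qquad
 \bar\omega=\frac1n\sum_{t=1}^n\omega_t.
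\]
Then $0\le c_t\le b_t\le\beta$, and $|m_i-\widehat\mu_{t-1}|\le\omega_t$ for
$i=1,2$.

We first record some numerical bounds. The inequality
$1-\Phi(x)\le e^{-x^2/2}/2$ for $x\ge0$, together with $2\alpha\ge\delta/4$,
gives $\zeta\le2\sqrt n\,h$ and $0\le z_{1-1/R}\le\sqrt{2\log(R/2)}\le R-1$.
Since $2\sqrt n\,h>1$, we have $1+\zeta\le4\sqrt n\,\bar\omega$. Hence
\begin{equation}\label{eq:small}
 H\beta\le12R^3\bar\omega\le\tfrac14,
\end{equation}
because $\eta=300R^8\bar\omega\le1$. With
$E_t=2H\beta^2\omega_t+7H^2\beta^3$, it follows that
\begin{equation}\label{eq:errors}
 \sum_{t=1}^nE_t=HR^4(2\bar\omega+7H\beta)\le86HR^7\bar\omega\le\eta(1+\zeta).
\end{equation}

Write $q_t=\Phi^{-1}(A_t)$, $q_t'=\Phi^{-1}(B_t)$, and $g_t=q_t'-q_t>0$. We show
by induction on $t\le T$ that $q_t$ and $q_t'$ are finite and that
\begin{equation}\label{eq:gap}
 \sqrt{r_t}\,g_t\le2\zeta-\Delta\sum_{j\le t}c_j+\sum_{j\le t}E_j.
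\end{equation}
There is equality at $t=0$. Assume the claim at $t-1$. By \eqref{eq:errors},
$g_{t-1}\le R(1+3\zeta)$. Acceptance gives $q_{t-1}<R-1$ and
$q'_{t-1}>-(R-1)$. Therefore
\[
 1+\max(|q_{t-1}|,|q'_{t-1}|)\le R+g_{t-1}\le H.
\]
By \eqref{eq:small}, Step 2 applies at both quantiles whenever $|a|\le\beta$.
Taking $a=\pm b_t$ shows that the caps $p$ and $1-p$ in \eqref{eq:update} are
inactive and that $q_t,q_t'$ are finite.

Next take $a_i=b_t(X_t-m_i)$, and put $\widehat a=b_t\widehat e_t$. We have
$a_2-a_1=-b_t\Delta$ and $|a_i^2-\widehat a^2|\le2\beta^2\omega_t$. Subtracting
the two expansions \eqref{eq:taylor} yields
\[
 g_t\le g_{t-1}(1+\widehat a^2/2)-b_t\Delta+2H\beta^2\omega_t+6H^2\beta^3.
\]
Multiply by $\sqrt{r_t}=\sqrt{r_{t-1}}\sqrt{1-\widehat a^2}\in(0,1]$. Since
$\sqrt{1-x}\,(1+x/2)\le1$ on $[0,1]$, and
$\sqrt{r_t}\,b_t=c_t\sqrt{1-\widehat a^2}\ge c_t-\beta^3$, and $\Delta\le1$, we
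obtain
\[
 \sqrt{r_t}\,g_t\le\sqrt{r_{t-1}}\,g_{t-1}-c_t\Delta+E_t.
\]
This completes the induction.

At $t=T$ the left side of \eqref{eq:gap} is positive. Hence
$\Delta\sum_tc_t\le2\zeta+\eta(1+\zeta)$. Together with Step 3, this proves
\eqref{eq:pathwise}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:learn}}
\label{proof:learn}

\begin{proof}
Only the first step is probabilistic.
\begin{itemize}
 \item \textit{Step 1} fixes an event that does not depend on the levels.
 \item \textit{Step 2} bounds the gain of the weights on every time interval.
 \item \textit{Step 3} evaluates $D_n$ when $J<\infty$.
 \item \textit{Step 4} shows that $D_n\to\infty$ when $J=\infty$.
\end{itemize}

\paragraph{Step 1: one event for all levels.}
The Azuma--Hoeffding inequality and Borel--Cantelli give
$\bar X_t-\mu=O(\sqrt{\log t/t})$ almost surely. Consequently,
\begin{equation}\label{eq:meanrate}
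 n|\bar X_n-\mu|+\sum_{t=1}^n|\widehat\mu_{t-1}-\mu|=O(\sqrt{n\log n}).
\end{equation}
The weights depend on $(n,\delta)$ only through $n$ and the integer
$R\le2+n^{1/20}$. For each such pair, the variables
$w_t^2\{(X_t-\mu)^2-\sigma_t^2\}$ are martingale differences with respect to the
infinite past, with range at most $R^2$. Each of their first $n$ partial sums
exceeds $2R^2\sqrt{n\log n}$ in absolute value with probability at most
$2n^{-8}$. Also
$|\widehat e_t^{\,2}-(X_t-\mu)^2|\le2|\widehat\mu_{t-1}-\mu|$. A union bound,
Borel--Cantelli, and \eqref{eq:meanrate} now give, almost surely and uniformly
in $R$,
\begin{equation}\label{eq:swap}
 \max_{j\le n}\Big|\sum_{t=1}^jw_t^2(\widehat e_t^{\,2}-\sigma_t^2)\Big|
 =O(R^2\sqrt{n\log n})=o(k).
\end{equation}

Define the gain $\gamma_t(w)=2w-w^2\widehat e_t^{\,2}$. For a square-integrable
function $f$ of $(X_{-1},X_{-2},\dots)$, put $\Gamma(f)=\E(2f-f^2\sigma_0^2)$.
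The ergodic theorem and $\widehat\mu_t\to\mu$ give, almost surely,
\begin{equation}\label{eq:birkhoff}
 \frac1N\sum_{t=1}^N\sigma_t^{-2}\to J,\qquad
 \frac1N\sum_{t=1}^N\gamma_t\{f(\bX_{t-1})\}\to\Gamma(f)
 \quad\text{for all rational polynomials }f.
\end{equation}

Fix a path satisfying \eqref{eq:meanrate}--\eqref{eq:birkhoff}, and levels with
$\log(1/\delta_n)=o(n)$. Then $n_*=n/\log(3n/\delta_n)\to\infty$. Hence
$R\to\infty$, $k\to\infty$, and $k/n\to0$. Moreover
$\eta=O(R^8n_*^{-1/2})=O(n_*^{-1/10})\to0$.

\paragraph{Step 2: the gain on every interval.}
Let $v_t=(1-\widetilde w_t\widehat e_t^{\,2})\Psi(\bX_{t-1})$, so that
$\|v_t\|\le2R$. The gain is concave and is nondecreasing on $(-\infty,1]$, so
$\gamma_t(w_t)\ge\gamma_t(\widetilde w_t)$. Projection does not increase the
distance to any $\theta$ with $\|\theta\|\le R$. For such $\theta$,
\begin{align*}
 \gamma_t\{\langle\theta,\Psi(\bX_{t-1})\rangle\}-\gamma_t(w_t)
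 &\le2\langle v_t,\theta-\theta_t\rangle\\
 &\le\sqrt n\left(\|\theta_t-\theta\|^2-\|\theta_{t+1}-\theta\|^2\right)
 +\frac{4R^2}{\sqrt n}.
\end{align*}
Over any interval of rounds, the right side sums to at most $8R^2\sqrt n=o(k)$.

The functional $\Gamma$ is continuous on $L^2$, and
$\Gamma\{\min(L,\sigma_0^{-2})\}\ge\E\min(L,\sigma_0^{-2})\uparrow J$ as
$L\to\infty$. For every real $G<J$ there is thus a rational polynomial $f$ with
$\Gamma(f)\ge G$. It equals $\langle\theta,\Psi(\cdot)\rangle$ for a finitely
supported $\theta$, and eventually $\|\theta\|\le R$. By \eqref{eq:birkhoff},
the first $N$ partial sums of $\gamma_t\{f(\bX_{t-1})\}-\Gamma(f)$ are uniformly
$o(N)$. For both $N=k$ and $N=n$, we conclude that
\begin{equation}\label{eq:gain}
 \min_{0\le i\le j\le N}\sum_{i<t\le j}
 (2w_t-w_t^2\widehat e_t^{\,2}-G)\ge-o(N).
\end{equation}

For large $n$, the active rounds form a nonempty integer interval $(k,T]$, and
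\begin{equation}\label{eq:stop}
 T=n-k\qquad\text{or}\qquad r_T<R^{-2}.
\end{equation}

\paragraph{Step 3: finite information.}
Let $J<\infty$ and $N\in\{k,n\}$. We use the identity
\[
 \sigma_t^2(w_t-\sigma_t^{-2})^2=\sigma_t^{-2}-(2w_t-w_t^2\sigma_t^2).
\]
By \eqref{eq:swap}--\eqref{eq:gain} with $G\uparrow J$, the left side sums to
$o(N)$ over $t\le N$. Cauchy--Schwarz and $\sum_{t\le N}\sigma_t^{-2}=O(N)$ then
give $\sum_{t\le N}|w_t-\sigma_t^{-2}|=o(N)$. Furthermore,
\[
 w_t^2\sigma_t^2-\sigma_t^{-2}
 =\sigma_t^2(w_t-\sigma_t^{-2})^2+2(w_t-\sigma_t^{-2}).
\]
Using \eqref{eq:swap} and \eqref{eq:birkhoff} again, we find that, uniformly in
$j\le N$,
\begin{equation}\label{eq:linear}
 \sum_{t=1}^jw_t=jJ+o(N),\qquad\sum_{t=1}^jw_t^2\widehat e_t^{\,2}=jJ+o(N).
\end{equation}

The case $N=k$ gives $\widehat J\to J$. Since $\lambda_t^2\ge1/\widehat J$, the
case $N=n$ gives $1-r_j\ge j/n-o(1)$ uniformly in $j\le T$. The second entry of
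the maximum in \eqref{eq:pace} is therefore $o(1)$, and eventually
$\lambda_t=\widehat J^{-1/2}$ on all active rounds. Then $1-r_T=T/n+o(1)$, so
either alternative in \eqref{eq:stop} forces $T/n\to1$. Finally,
\[
 D_n=\widehat J^{-1/2}\,\frac1n\sum_{k<t\le T}w_t\to\sqrt J.
\]

\paragraph{Step 4: infinite information.}
Let $J=\infty$. Then \eqref{eq:gain} holds for every $G$, and $N=k$ gives
$\widehat J\to\infty$. On active rounds, $\lambda_t$ is nondecreasing, rises by
at most $1/n$ per round, and starts from
$\lambda_{k+1}=\max(\widehat J^{-1/2},k/n)\to0$. Write
$\lambda_t=\int_0^1\mathbf1\{\lambda_t>s\}\,ds$. Each level set is an interval
of rounds, so \eqref{eq:gain} yields
\begin{equation}\label{eq:abel}
 2D_n\ge\frac1n\sum_{k<t\le T}\lambda_tw_t^2\widehat e_t^{\,2}
 +\frac Gn\sum_{k<t\le T}\lambda_t-o(1).
\end{equation}
Fix $x\in(0,1/2)$, take $G=x^{-3}$, and let $n$ be large.

If $\lambda_T\le x$, then $r_{T-1}\le x+1-(T-1)/n$, and \eqref{eq:stop} gives
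$r_T\le1/2$. The first term in \eqref{eq:abel} is then at least
$(1-r_T)/x\ge1/(2x)$.

If $\lambda_T>x$, then at least $xn/2$ active rounds have $\lambda_t\ge x/2$.
The second term is then at least $Gx^2/4=1/(4x)$.

Hence $\liminf_n2D_n\ge1/(4x)$. Letting $x\downarrow0$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{proof:lower}

\begin{proof}
The assumption $J<\infty$ implies $\mu\in(0,1)$ and $\sigma_t>0$ almost surely.
\begin{itemize}
 \item \textit{Step 1} constructs local alternatives inside the model.
 \item \textit{Steps 2 and 3} prove (a) for moderate and large deviations.
 \item \textit{Step 4} proves (b) in the limiting Gaussian experiment.
\end{itemize}
We use the following change of measure throughout. Suppose that, for every past,
$\kappa_t'$ is a law on $[0,1]$ with mean $m$ such that
$\kappa_t'(dx)\ge\ell_t(x)\kappa_t(dx)$, where $\ell_t\ge0$ may depend on the
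past. Draw $(X_t)_{t\le0}$ from the original process, and draw $X_1,\dots,X_n$
from the kernels $\kappa_t'$. The resulting law satisfies \eqref{eq:model} with
mean $m$. It dominates the original law multiplied by
$L_n=\prod_{t=1}^n\ell_t(X_t)$. Validity of $C_n$ therefore gives
\begin{equation}\label{eq:change}
 \E[L_n\mathbf1\{m\notin C_n\}]\le\delta_n,\qquad
 \Pb(m\notin C_n)\le\Pb(L_n<e^{-b})+e^b\delta_n\quad(b\in\mathbb R).
\end{equation}

\paragraph{Step 1: local alternatives.}
Put $y_t=(X_t-\mu)/\sigma_t^2$ and $Z_n=(nJ)^{-1/2}\sum_{t=1}^ny_t$. The $y_t$
are stationary ergodic martingale differences with $\E y_0^2=J$. Thus $Z_n$ is
asymptotically standard normal, and
$\sqrt{nJ}(\widetilde\mu_n-\mu)=Z_n+o_{\Pb}(1)$.

Let $m=\mu+\Delta$, where $\Delta=a_n/\sqrt{nJ}\to0$ and $a_n\ne0$. Call round
$t$ \emph{regular} if $\sigma_t^2\ge2|\Delta|$. On regular rounds take
$\kappa_t'=\ell_t\kappa_t$ with $\ell_t(x)=1+\Delta(x-\mu)/\sigma_t^2$. On other
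rounds, mix $\kappa_t$ with a point mass at $x_*=\mathbf1\{\Delta>0\}$ of weight
$\vartheta=\Delta/(x_*-\mu)$, and take $\ell_t=1-\vartheta$. For large $n$, both
choices define a law with mean $m$.

Define
\[
 \xi_t=\log\ell_t(X_t)-\Delta y_t\mathbf1\{t\text{ regular}\}
 +\tfrac12\Delta^2y_t^2.
\]
On regular rounds $|\Delta y_t|\le1/2$. On other rounds
$|\log(1-\vartheta)|\le C|\Delta|\le2C\Delta^2\sigma_t^{-2}$ for large $n$,
where $C$ depends only on $\mu$. Hence $|\xi_0|/\Delta^2$ is dominated by the
integrable variable $2y_0^2+2C\sigma_0^{-2}$, and it tends to zero almost
surely. So $\E|\xi_0|=o(\Delta^2)$ and $\sum_{t\le n}\xi_t=o_{\Pb}(a_n^2)$.

The sum of $\Delta y_t$ over nonregular rounds has second moment
$n\Delta^2\E(\sigma_0^{-2};\sigma_0^2<2|\Delta|)=o(a_n^2)$. Finally,
$n^{-1}\sum_{t\le n}y_t^2\to J$. Together these give
\begin{equation}\label{eq:lan}
 \log L_n=a_nZ_n-\tfrac12a_n^2+o_{\Pb}(|a_n|+a_n^2).
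\end{equation}
For $a_n=0$ we take $L_n=1$.

\paragraph{Step 2: moderate deviations.}
To prove (a), we may pass to a subsequence with
$z_n^2/(2n)\to\rho\in[0,\infty]$. Suppose first that $\rho=0$. Fix $x\in(0,1)$
and take $a_n=\pm xz_n$. Since $z_n\to\infty$, \eqref{eq:lan} gives
$\log L_n=-x^2z_n^2/2+o_{\Pb}(z_n^2)$. Apply \eqref{eq:change} with
$b=xz_n^2/2$, and use $\delta_n\le e^{-z_n^2/2}$. Both points
$\mu\pm xz_n/\sqrt{nJ}$ then lie in $C_n$ with probability tending to one.
Letting $x\uparrow1$ and using Lemma~\ref{lem:profile} proves the claim.

\paragraph{Step 3: large deviations.}
Suppose that $\rho>0$, and fix $m\in(0,\mu)$ with $d(m)<\rho$. We apply the
standard minimizer in \eqref{eq:dual} to each conditional law. The function
$F_t$ in \eqref{eq:F} is strictly concave with $F_t'(0)>0$. Its maximizer
$u_t\in(0,1]$ is therefore unique, and is measurable as a limit of grid
maximizers. Put $\ell_t(x)=(1-u_t+u_tx/m)^{-1}$. For $0<u<1$,
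\[
 uF_t'(u)=1-\int(1-u+ux/m)^{-1}\kappa_t(dx).
\]
Thus $\int\ell_t\,d\kappa_t=1$ if $u_t<1$, and Fatou's lemma gives
$\int\ell_t\,d\kappa_t\le1$ if $u_t=1$.

Let $\kappa_t'$ be $\ell_t\kappa_t$ with any missing mass placed at zero. Mass
is missing only if $u_t=1$, in which case $1-u_t+u_tx/m$ vanishes at zero. In
all cases $\int(1-u_t+u_tx/m)\kappa_t'(dx)=1$, so $\kappa_t'$ has mean $m$.

The variable $-\log\ell_0(X_0)$ is bounded above and has expectation $d(m)$. By
the ergodic theorem, $-n^{-1}\log L_n\to d(m)$. Apply \eqref{eq:change} with
$b=n\rho'$, where $d(m)<\rho'<\rho$. By \eqref{eq:levels}, this gives
$\Pb(m\in C_n)\to1$. Reflection treats $m>\mu$. Choosing one such point near
each end of the contour, and using $W_n(\delta_n)\to W(\rho)$, proves (a).

\paragraph{Step 4: uniqueness at a fixed level.}
Put $z=z_{1-\delta/2}$. Let $B_n$ and $V_n$ be the midpoint and half-length of
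$\sqrt{nJ}(C_n-\mu)$, both taken to be zero if $C_n$ is empty. By hypothesis and
Lemma~\ref{lem:profile}, $V_n\le z+o_{\Pb}(1)$. Every subsequence has a further
one along which $(Z_n,B_n,V_n)$ converges in law to some
$(Z,B,V)\in\mathbb R\times[-\infty,\infty]\times[0,z]$, with $Z$ standard
normal. It suffices to show that $B=Z$ and $V=z$ almost surely.

Fix $a\in\mathbb R$ and take $a_n=a$. The condition $|B_n-a|>V_n$ defines an
open set and implies that $\mu+a/\sqrt{nJ}\notin C_n$. By \eqref{eq:change},
\eqref{eq:lan}, and the portmanteau theorem,
$\E(e^{aZ-a^2/2};|B-a|>V)\le\delta$. Since $\E e^{aZ-a^2/2}=1$,
\[
 \E(e^{aZ-a^2/2};|B-a|\le V)\ge1-\delta=2\Phi(z)-1.
\]
Integrate over $a\sim\mathcal N(0,\tau^2)$, and put $s=(1+\tau^{-2})^{1/2}$.
Completing the square gives
\[
 \E\{e^{Z^2/(2s^2)}P_s\}\ge s\tau\{2\Phi(z)-1\},\qquad
 P_s=\Phi\{s(B+V)-Z/s\}-\Phi\{s(B-V)-Z/s\},
\]
where $P_s=0$ if $B$ is infinite. We have $P_s\le2\Phi(sz)-1$ and
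$\E e^{Z^2/(2s^2)}=s\tau$. Therefore
\[
 0\le\E\{2\Phi(sz)-1-P_s\}
 \le\E\big[e^{Z^2/(2s^2)}\{2\Phi(sz)-1-P_s\}\big]
 \le2s\tau\{\Phi(sz)-\Phi(z)\}=O(\tau^{-1}).
\]
Letting $\tau\to\infty$ shows that $P_1=2\Phi(z)-1$ almost surely. The only
closed interval of half-length at most $z$ with standard normal mass
$2\Phi(z)-1$ is $[-z,z]$. Hence $B=Z$ and $V=z$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:profile}}
\label{proof:profile}

\begin{proof}
Convexity of relative entropy makes each $d(\kappa_0,\cdot)$ convex, and this
function vanishes at $\mu$. The logarithm in \eqref{eq:dual} is at most
$-\log\min(m,1-m)$, so $d$ is finite. That logarithm is also concave in $X$, so
replacing $\kappa_0$ by the Bernoulli law with mean $\mu$ cannot increase its
expectation. Thus
\[
 d(m)\ge\mu\log\frac\mu m+(1-\mu)\log\frac{1-\mu}{1-m}.
\]
It follows that $d$ is continuous, is strictly monotone on each side of $\mu$,
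and diverges at both ends. This gives the positivity and continuity of $W$.

Let $J<\infty$, and let $m=\mu+\Delta$ lie in a fixed compact neighborhood of
$\mu$ inside $(0,1)$. The values $y=\nu(X-m)$ in \eqref{eq:dual} are then
uniformly bounded, so $\log(1+y)\le y-cy^2$ for a constant $c>0$. The objective
is therefore at most $|\nu\Delta|-c\nu^2\sigma_0^2$. Consequently
\[
 0\le d(\kappa_0,\mu+\Delta)\le\frac{\Delta^2}{4c\sigma_0^2},
\]
and every maximizer satisfies $|\nu|\le|\Delta|/(c\sigma_0^2)$.

For fixed $\kappa_0$ and $\nu=O(\Delta)$, the objective equals
$-\nu\Delta-\nu^2\sigma_0^2/2+O(|\Delta|^3)$. Hence
$d(\kappa_0,\mu+\Delta)/\Delta^2\to1/(2\sigma_0^2)$. Dominated convergence gives
$d(\mu+\Delta)\sim J\Delta^2/2$, and inverting this relation on each side of
$\mu$ gives $W(\rho)\sim2\sqrt{2\rho/J}$.
\end{proof}

\end{document}
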